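\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}

\title{The Price of Exact Counterfactuals in Adaptive Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a learner collects its own data, deleting one training occurrence changes what it would have observed afterward. Replaying the log misses this effect, and the general remedy has been to collect the rest of the run again. We show that almost all of this recollection is unnecessary. For \emph{every} learner that makes $T$ adaptive queries to $K$ unknown distributions, one logged run can be turned into an \emph{exact} sample of the counterfactual run with $O(\sqrt{KT})$ fresh queries, on average over the deleted occurrence. No smoothness, stability or overlap is assumed, and the rate is optimal up to a universal constant. For policy classes on arbitrary query spaces, $\widetilde O(T^{2/3})$ fresh queries suffice.
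\end{abstract}

\section{Introduction}

Attributing a behavior to a training example and honoring a request to forget that example both refer to the same object: the training run that would have taken place without it. With a fixed dataset, this run can be produced by computation alone.

In bandits, reinforcement learning and on-policy post-training, computation is not enough. A learner deprived of one observation goes on to ask different questions, and the log may not hold the answers. Rege~\cite{rege} formalized the resulting counterfactual, which fixes the history through the deleted occurrence and \emph{recollects} the future, and proved that replay-side information cannot determine it in general. Recollection consumes new users, patients or human labels. The question left open is how much of it is needed.

Two learners illustrate the problem. Each pulls arm $1$ for $T/2$ rounds, sees fair binary rewards, and then commits to arm $1$ or arm $2$. The first commits according to the majority of the rewards. Redrawing one reward changes its decision with probability of order $T^{-1/2}$, so reusing the log wherever possible costs about $\sqrt T$ fresh pulls. The second commits according to the parity of the rewards. Now the decision changes half of the time, and the same method costs order $T$. Yet this learner can be handled cheaply too: redraw a few later rewards as well, and choose among the old and new values so as to restore the parity.

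The present paper shows that every learner can be handled by a combination of these two mechanisms, without knowing the environment and without distorting the counterfactual law. The worst-case price of an exact counterfactual, averaged over occurrences, is
\[
\Theta\bigl(\min\{T,\sqrt{KT}\}\bigr)\quad\text{fresh queries},
\]
and most occurrences need only $O(K\log T)$. This gives unbiased interventional attribution without overlap, and an exact distributional form of unlearning for learners that were never designed for it. The resource being saved is interaction. The computation can be large, and we prove that for black-box procedures it must be exponential in $K$.

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:setup} defines the problem. Sections~\ref{sec:upper} and~\ref{sec:lower} give the matching bounds, and Section~\ref{sec:general} treats large query spaces. All proofs are in the appendix.

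\section{Related work}\label{sec:related}

Influence functions and their trajectory-specific versions linearize retraining on exogenous data~\cite{koh,hara}. For online RL, Hu et al.~\cite{hu} attribute within a recent buffer. Liu et al.~\cite{rlif} and Gould et al.~\cite{gould} propagate a first-order perturbation through both optimization and sampling. These methods scale to large models, but they are approximations and require differentiable updates. Rege~\cite{rege} gives an exact change of measure under overlap, and a depth-$L$ truncation whose error bound involves products of Jacobian norms. Overlap can fail for deterministic rules such as UCB, and Jacobians need not exist.

A second line reuses logs to simulate bandit algorithms. Rejection sampling needs exploratory logging~\cite{li}. Artificial replay serves logged rewards until an arm's supply runs out and then queries the environment~\cite{banerjee,meng}. It is exact, and it is cheap when the two runs allocate their pulls similarly. The parity learner shows that its cost can be linear in $T$.

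Exact unlearning by coupling was developed by Ullah et al.~\cite{ullah} and extended to tabular RL by Nguyen-Tang and Arora~\cite{nguyen}. They design a noisy, total-variation-stable learner and pay for its stability in accuracy or regret. Their guarantee holds for each fixed data sequence and each deletion. Ours averages over later outcomes and bounds the average cost over deletions, but applies to any learner without modification. Exact simulation from unknown laws is also the subject of Bernoulli factories~\cite{keane} and of recent work on coupling from samples~\cite{sampleonly}.

Several ingredients of the proofs are known. Paired samples with selector bits come from Steinke and Zakynthinou~\cite{sz}. The principle that a short message says little about a typical coordinate is familiar from parallel repetition~\cite{raz}. Turning a flow into a random path is classical~\cite{lp}, as is matching across dyadic scales~\cite{akt}. Section~\ref{sec:general} uses soft local times~\cite{pt} and Maurey's sparsification~\cite{pisier}. The new step is a coupling of factual and counterfactual runs that is exact in every environment and can be executed while observing only a small part of the data that defines it.

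\subsection{A comparison of guarantees}

Table~\ref{tab:compare} compares methods that account for the change in future data. To our knowledge, no earlier exact method has sublinear cost for all learners, even with two arms.

\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\toprule
\textbf{Method} & \textbf{Learner} & \textbf{Output} & \textbf{Fresh queries}\\
\midrule
Full recollection & any & exact run & order $T$\\
Artificial replay \cite{banerjee,meng} & any & exact run & order $T$ in the worst case\\
Change of measure \cite{rege} & with overlap & reweighted value & none\\
First-order influence \cite{rlif,gould} & differentiable & approximate value & none\\
\textbf{Present paper} & \textbf{any} & \textbf{exact run} & $\Theta(\sqrt{KT})$ in the worst case\\
\bottomrule
\end{tabular}
\caption{Costs are averaged over the deleted occurrence, with $2\le K\le T$.}
\label{tab:compare}
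\end{table}

\section{Problem Formulation}\label{sec:setup}

Throughout, $c,C>0$ are universal constants that may change from line to line. Spaces are standard Borel, maps are measurable, and $\log$ is the natural logarithm.

\subsection{Finite-horizon adaptive learning}

An environment $\nu$ assigns to each query $a\in\mathcal A$ a distribution $\nu_a$ on an outcome space $\mathcal Y$. A learner starts in a fixed state $\theta_1$, and for $s=1,\dots,T$,
\[
A_s\sim\pi_{\theta_s},\qquad Y_s\sim\nu_{A_s},\qquad Z_s=(A_s,Y_s),\qquad \theta_{s+1}=U(\theta_s,Z_s).
\]
We write $\P_\nu$ for the law of $Z_{1:T}$. The maps $\pi$ and $U$ are known and arbitrary. The state may hold a step counter, an optimizer state or the entire history. Any randomness in the update can be appended to the outcome. Until Section~\ref{sec:general}, $\mathcal A=\{1,\dots,K\}$ and its elements are called arms.

\subsection{Example: Instantiating the Model}

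In a stochastic bandit, a query is a pull. In a tabular MDP, an arm is a state--action pair, its outcome is a reward and a next state, and a fresh query is a simulator call. In data curation, the arms are data sources and the outcomes are documents. If a system can deploy one of $K$ models, an arm can be a model and its outcome an entire user session. The last case allows contexts and rewards to depend on the deployed model in an unknown way, so it goes beyond the action-only class of~\cite{rege}.

\subsection{Deletion and exact recollection}

Deleting occurrence $t$ leaves the learner in state $\theta_t$, with any step counter unadvanced. The learner then continues to interact.

\begin{definition}[Exact recollector]
An exact recollector is a randomized procedure that knows the learner but not $\nu$. It receives $t$ and a log $Z_{1:T}\sim\P_\nu$, makes an almost surely finite number $N_t$ of adaptive fresh queries, and returns $Z'_{t:T}$ such that, for every $\nu$, almost surely
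\begin{equation}\label{eq:exact}
\operatorname{Law}(Z'_{t:T}\mid Z_{1:t})=\P_\nu(Z_{t:T}\in\cdot\mid Z_{1:t-1}).
\end{equation}
\end{definition}

Let $\theta'_s$ denote the states along the new history $(Z_{1:t-1},Z'_{t:T})$. In the notation of~\cite{rege}, with weight zero leaving the state unchanged, $Z'_{t:T-1}$ is an exact draw from the perturbed future law $Q^{-1}_{\nu,t}(\cdot\mid Z_{1:t})$, and $\theta'_T$ is the perturbed terminal state. The last output round makes up for the deleted one.

The new history has law $\P_\nu$ and is independent of $Z_t$ given $Z_{1:t-1}$. In this sense the occurrence has been forgotten, together with its effect on later data collection. The procedure can therefore be iterated, and an episode can be removed by treating its rounds from last to first. The output may depend on $Z_{t+1:T}$, which is the source of all savings.

\section{The Cost of Exact Recollection}\label{sec:upper}

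\subsection{The Universal Upper Bound}

\begin{theorem}[Square-root recollection]\label{thm:upper}
Every learner has an exact recollector such that, in every environment,
\begin{equation}\label{eq:mean}
\frac1T\sum_{t=1}^T\E N_t\ \le\ \Bigl(\frac1T\sum_{t=1}^T\E\bigl[\E[N_t\mid Z_{1:t}]^2\bigr]\Bigr)^{1/2}\le\ C\min\{T,\sqrt{KT}\},
\end{equation}
and, for every $1\le m\le T$,
\begin{equation}\label{eq:tail}
\frac1T\sum_{t=1}^T\P(N_t>m)\ \le\ C\sqrt{\frac{K\log(2T/m)}{m}}.
\end{equation}
\end{theorem}

Neither bound depends on the outcome space or on the learner. By~\eqref{eq:tail}, an expected fraction $1-\alpha$ of the occurrences need only $O(K\log(2T)/\alpha^2)$ queries.

Some averaging over $t$ is unavoidable, since a learner can let its first outcome select the arm for the rest of the run. The mean-square bound shows that such occurrences are scarce. In expectation, at most $CK/\alpha^2$ of them have conditional cost above $\alpha T$, however long the run is.

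\begin{corollary}[Attribution without overlap]\label{cor:attr}
Let $F$ be a known function from states to $[0,1]$.
\begin{enumerate}
\item[(i)] Given $Z_{1:t}$, the difference $F(\theta'_T)-F(\theta_{T+1})$ is unbiased for the interventional deletion effect $\Delta^{\mathrm{int}}_{t,-1}(F;Z_{1:t})$ of~\cite{rege}.
\item[(ii)] Within the bounds of Theorem~\ref{thm:upper}, one can produce $D_t\in\{-1,0,1\}$ with
\[
\E[D_t\mid Z_{1:t}]=\E[F(\theta_{T+1})\mid Z_{1:t-1}]-\E[F(\theta_{T+1})\mid Z_{1:t}],
\qquad \frac1T\sum_{t=1}^T\E D_t^2\le C\sqrt{K/T}.
\]
\end{enumerate}
\end{corollary}

Part (ii) concerns the deletion effect when the lost round is made up. Its average variance vanishes for every learner as $T/K\to\infty$, whereas retraining with a shared seed has constant variance on the parity learner. The bound is on absolute error and does not promise relative accuracy for small effects.

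\subsection{The Anatomy of the Construction}

Imagine that every potential observation has an independent twin, and that a fair bit selects which of the two is used. Once all twins are fixed, the run is a function of the bits, whose law does not involve $\nu$. Deletion flips one bit. We may then change the later bits in any way that keeps them uniform, and we use this freedom to keep the new run close to the data already in hand.

The first lemma supplies the change of bits. Let $\Omega$ be a finite set. Consider a finite directed graph with $2|\Omega|$ distinct \emph{leaves} $(\pm,b)$, $b\in\Omega$. Each leaf has one incident edge and is assigned a simple directed path to a common non-leaf root. Let $f(e)$ be the number of $+$ paths through edge $e$ minus the number of $-$ paths through it. Reverse the edges with $f(e)<0$. The \emph{flow walk} leaves each vertex along an outgoing edge chosen with probability proportional to $|f(e)|$, and stops at a $-$ leaf.

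\begin{lemma}[Flow walk]\label{lem:flow}
Started at a uniform $+$ leaf, the flow walk stops almost surely, and its endpoint is a uniform $-$ leaf. It crosses each edge $e$ at most $|f(e)|/|\Omega|$ times in expectation.
\end{lemma}

Call a set of edges a \emph{layer} if each assigned path uses at most one of them. By the lemma, the expected number of crossings of a layer is at most twice the total variation distance between the edge (or absence of one) used by a uniform $+$ path and that used by a uniform $-$ path. The second lemma bounds these distances.

\begin{lemma}[Information budget]\label{lem:info}
Let $B$ be uniform on $\{0,1\}^I$ with $I$ finite, and let a decision tree read distinct coordinates of $B$. Fix a partition of $I$ into at most $q$ classes and a function $\lambda(B)$ with at most $M$ values. For a node $u$ that reads coordinate $i$, let $R$ be the class of $i$, and let $J$ be the set of coordinates not read at or before $u$. Let $\delta(u)$ be the total variation distance between the laws of $(B_{J\setminus R},\lambda(B))$ given $\{u\text{ is reached},\,B_i=0\}$ and given $\{u\text{ is reached},\,B_i=1\}$. Then
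\[
\E\sum_{u\text{ reached}}\delta(u)^2\le 2q\log M .
\]
\end{lemma}

With $q$ of order $T/m$, this says that a typical bit flip can be compensated by changing about $m$ other bits, while preserving a label with $M$ values, except with probability of order $\sqrt{\log M/m}$. Our labels record how often each arm is used, at a sequence of resolutions.

\section{The Insufficiency of Smaller Budgets}\label{sec:lower}

\begin{theorem}[Matching lower bound]\label{thm:lower}
For all $K\ge2$ and $T\ge64$ there is a deterministic learner with a finite outcome space such that every exact recollector satisfies, in some environment,
\[
\frac1T\sum_{t=1}^T\E N_t\ge c\min\{T,\sqrt{KT}\}.
\]
This holds even if the procedure only has to output $Z'_{t:T-1}$.
\end{theorem}

The hard learner computes order $K$ majorities and passes them through an error-correcting code to choose its later arms. A deletion must change a majority with probability of order $\sqrt{K/T}$, and the code makes every such change cost order $T$.

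We next count \emph{calls} to the learner, meaning evaluations of its next-query distribution on a given history.

\begin{proposition}[The price in computation]\label{prop:comp}
Let $K\le T$ and $T\ge4$.
\begin{enumerate}
\item[(i)] The bound~\eqref{eq:mean} can be attained with $T^{O(K+\log\log T)}$ expected calls.
\item[(ii)] Let $K\ge C$. Suppose a procedure is exact for all learners, accesses the learner only through calls, and makes at most $2^{cK}$ of them. Then $T^{-1}\sum_t\E N_t\ge cT$ for some learner and environment.
\end{enumerate}
\end{proposition}

\section{Recollection under Function Approximation}\label{sec:general}

When a query is a prompt together with a response, no query need ever repeat and $K$ is effectively infinite. Sublinear recollection remains possible if the deployed policies come from a class of bounded complexity.

Let $\mathcal A$ be arbitrary, and let $\mu$ be a reference distribution on $\mathcal A$ that can be sampled for free. Obtaining an outcome $Y\sim\nu_a$ at a chosen $a$ still costs one query. Assume that each $\pi_\theta$ has density $\kappa\varphi_\theta$ with respect to $\mu$, where $\kappa\ge1$ and $0\le\varphi_\theta\le1$. Assume also that there is a known finite class $\Phi$ of $[0,1]$-valued functions such that every $\varphi_\theta$ is within $1/T$ of the convex hull of $\Phi$ in supremum norm.

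\begin{theorem}[Sublinear recollection for policy classes]\label{thm:general}
Put $\Lambda=\log(e|\Phi|)\log(e\kappa T)$. Every such learner has an exact recollector satisfying, in every environment,
\[
\frac1T\sum_{t=1}^T\E N_t\le C\kappa\,\Lambda^{1/3}\,T^{2/3}.
\]
\end{theorem}

For a contextual bandit with freely available contexts, $\mu$ pairs a random context with a uniform action, $\kappa$ is the number of actions, and $\Phi$ is the policy class. For post-training, $\kappa$ bounds the likelihood ratio to a reference model. If the functions $\varphi_\theta$ depend on $d$ bounded parameters and are Lipschitz in them in supremum norm, a net gives cost $\widetilde O(\kappa d^{1/3}T^{2/3})$. The update rule and the outcome kernel remain unrestricted.

\section{Conclusion}

Replay cannot replace recollection, but a vanishing fraction of recollection is enough. With $K$ arms and $T\ge K$ rounds, the worst-case price of an exact counterfactual is $\Theta(\sqrt{KT})$ fresh queries per occurrence on average, however unstable the learner is. The results require that outcome laws depend only on the query and that chosen queries can be issued again. We have not determined the optimal exponent for policy classes, which lies between $1/2$ and $2/3$. It also remains open which structured learners admit computationally practical recollectors.

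\appendix

\section{Proofs for Section~\ref{sec:upper}}

\subsection{Proof of Lemma~\ref{lem:flow}}

\begin{proof}
Give each edge weight $|f(e)|$ after the reversal. At every non-leaf vertex, the incoming and outgoing weights are equal. This includes the root, where equally many $+$ and $-$ paths end. A $+$ leaf has a single outgoing edge of weight $1$, and a $-$ leaf has a single incoming edge of weight $1$.

Let $g_n(e)$ be $|\Omega|$ times the expected number of crossings of $e$ in the first $n$ steps. If $e$ has positive weight and leaves $v$, then
\[
g_{n+1}(e)=\Bigl(\mathbf 1\{v\text{ is a $+$ leaf}\}+\sum_{e'\text{ into }v}g_n(e')\Bigr)\frac{|f(e)|}{\sum_{e''\text{ out of }v}|f(e'')|}.
\]
Since $g_0=0$, induction gives $g_n(e)\le|f(e)|$ for all $n$. The expected number of steps is therefore finite. The walk can end only at a $-$ leaf, because every other vertex it enters has positive outgoing weight. Each of the $|\Omega|$ such leaves is reached with probability at most $1/|\Omega|$, so equality holds for all of them.
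\end{proof}

\subsection{Proof of Lemma~\ref{lem:info}}

\begin{proof}
Fix a class $R$ and condition on $B_{I\setminus R}=\beta$. For a node $u$ reading a coordinate $i\in R$, let $\delta(u,\beta)$ be the total variation distance between the laws of $\lambda$ given that $u$ is reached and $B_i=0$ or $B_i=1$. The bit $B_i$ is conditionally fair, and each of these laws is at distance $\delta(u,\beta)/2$ from their average. By Pinsker's inequality, the conditional mutual information between $B_i$ and $\lambda$ is at least $\delta(u,\beta)^2/2$. The chain rule along the successive reads gives
\[
\frac12\sum_{u\text{ reading in }R}\P(u\text{ reached}\mid\beta)\,\delta(u,\beta)^2\le H(\lambda\mid B_{I\setminus R}=\beta)\le\log M.
\]
Given that such a node $u$ is reached, $B_{J\setminus R}$ is independent of $B_i$, and the other coordinates of $B_{I\setminus R}$ are fixed. Hence $\delta(u)=\E[\delta(u,B_{I\setminus R})\mid u\text{ reached}]$. Average over $\beta$, apply Jensen's inequality, and sum over the classes.
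\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
The first inequality in~\eqref{eq:mean} is Cauchy--Schwarz. If $K>T$, full recollection satisfies the remaining claims. Assume $K\le T$, and choose $\ell=2^L$, with $L\ge0$ an integer, such that $T/(2K)<\ell\le T/K$.

\paragraph{Step 1: Reduction to a single read.}
Introduce independent \emph{cells}. There are coin cells $s=1,\dots,T$, uniform on $[0,1]$, and tape cells $(a,i)$ for $a\le K$ and $i\le2T$, with law $\nu_a$. The \emph{index} of coin $s$ is $s$, and that of $(a,i)$ is $i$. In round $s$, the learner reads coin $s$, chooses $A_s$ by inverting the distribution function of $\pi_{\theta_s}$, and reads the first unread cell of tape $A_s$. This generates $\P_\nu$ through a \emph{transcript} of $2T$ reads. A log can be completed to a transcript without knowing $\nu$, by drawing each coin uniformly from the interval that produces the logged arm.

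We construct a \emph{$j$-refresh} for each $j\le2T$. It maps a transcript to a new one whose law, given the first $j$ reads of the input, is that of a transcript conditioned on the first $j-1$ of those reads.

The recollector applies a $2t$-refresh and then, with new randomness, a $(2t-1)$-refresh to the result. Given the first $2t$ original reads, the intermediate transcript is a run conditioned on the first $2t-1$ of them. The final transcript is therefore a run conditioned on the first $2t-2$, which implies~\eqref{eq:exact}. Let $\gamma_j$ be the expected cost of a $j$-refresh given the first $j$ reads. The same conditioning shows that
\begin{equation}\label{eq:two}
\E[N_t\mid Z_{1:t}]=\E[\gamma_{2t}+\gamma_{2t-1}\mid Z_{1:t}].
\end{equation}

\paragraph{Step 2: Twin entries.}
Give every cell $e$ two independent entries $W_{e,0},W_{e,1}$ with its law, and an independent fair bit $B_e$. Let the run use $W_{e,B_e}$. The procedure realizes this model by drawing $B$ itself and assigning the values in the transcript to the selected entries. Given the transcript and $B$, all other entries are independent with their original laws. Each can be generated when first needed, at the cost of one query for a tape entry and nothing for a coin entry.

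Given $W$, the run is a decision tree on $B$. Let $u$ be the node of the $j$-th read, and let $J$ be the set of cells not among the first $j$ reads. Put $\Omega=\{0,1\}^J$. The \emph{configuration} $(+,b)$ agrees with $B$ on the first $j$ reads and equals $b$ on $J$. The configuration $(-,b)$ is the same except that the $j$-th bit read is flipped. The input is $(+,B_J)$, and $B_J$ is uniform given $(W,u)$. At the outset we generate all coin entries and the twin of the $j$-th read, using at most one query.

\paragraph{Step 3: The graph.}
For $0\le k\le L$, let $R_k$ be the set of cells whose index is congruent modulo $2^k$ to the index of the $j$-th cell read. Thus $R_0$ contains all cells and $R_k\subseteq R_{k-1}$. For a configuration $\omega=(\pm,b)$, let $n_a(\omega)$ be the total number of pulls of arm $a$, and define
\[
\lambda_k(\omega)=\bigl(\lceil n_a(\omega)/(\ell2^{-k})\rceil\bigr)_{a\le K},
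\qquad v_k(\omega)=\bigl(k,\ b_{J\setminus R_k},\ \lambda_k(\omega)\bigr).
\]
Note that $v_k(\omega)$ determines $v_{k-1}(\omega)$.

As the run of $\omega$ proceeds, divide its current pull counts by $\ell$ and round up. The resulting vector traces a monotone lattice path in $\mathbb Z_{\ge0}^K$ from $0$ to $\lambda_0(\omega)$, with at most $T/\ell+K\le3K$ unit steps. Assign to the leaf $\omega$ the path
\[
\omega\to v_L(\omega)\to\cdots\to v_0(\omega)\to\lambda_0(\omega)\to\cdots\to0,
\]
whose last part is this lattice path in reverse. The graph is the union of these paths, and it depends only on $(W,u)$.

At most $\binom{4K}{K}\le2^{4K}$ lattice points can occur. Hence $\lambda_k$ takes at most $2^{(k+4)K}$ values. For $1\le r\le3K$, let $\lambda'_r(\omega)$ be the $r$-th lattice edge counted from $0$, or a null symbol if there is none. It takes at most $K2^{4K}+1\le2^{5K}$ values.

\paragraph{Step 4: Exactness.}
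Run the flow walk from $(+,B_J)$, and output the transcript of its endpoint $(-,b')$. By Lemma~\ref{lem:flow}, $b'$ is uniform given $(W,u)$. So $(W,u,b')$ has the same law as $(W,u,B_J)$. Jointly with the first $j$ input reads, the output is therefore distributed as the transcript of $(-,B_J)$. That transcript is the run on the original cells with the $j$-th read replaced by an independent copy, and so it has the law required of a $j$-refresh.

\paragraph{Step 5: Local execution of the walk.}
We assign to each vertex $v$ a set $S(v)$ of tape entries that determines the flows on all edges at $v$. The procedure generates the missing entries of $S(v)$ when the walk arrives at $v$.

For a leaf $\omega$, let $S(\omega)$ consist of the entries of tape cells in $J$ that its run reads. These determine its transcript and its path. For the starting leaf they are already known.

The \emph{box} of $v=(k,\beta,\lambda)$ is $\{(a,i):i\le\lambda_a\ell2^{-k}\}$. Let $S(v)$ contain both entries of every box cell in $J\cap R_k$, and the entry selected by $\beta$ for every box cell in $J\setminus R_k$. Only configurations with $b_{J\setminus R_k}=\beta$ can pass through $v$. Simulate each of them, and abandon it if it is about to read a tape cell outside the box. An abandoned configuration does not pass through $v$. For all others we learn the entire path. This determines the flows at $v$.

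The box of a lattice point $x$ is $\{(a,i):i\le x_a\ell\}$. Let $S(x)$ contain both entries of every box cell in $J$. Simulate each configuration until it ends or is about to read a tape cell outside the box. By monotonicity, its path contains $x$ exactly when its rounded count vector at that moment equals $x$. In that case both neighbors of $x$ on the path are known, because an arm is chosen before its outcome is read. This determines the flows at $x$.

\paragraph{Step 6: The price of a move.}
Along every path,
\begin{equation}\label{eq:nested}
S(\omega)\subseteq S(v_L(\omega))\subseteq\cdots\subseteq S(v_0(\omega))=S(\lambda_0(\omega)).
\end{equation}
The box of $v_k(\omega)$ contains at most $K\ell2^{-k}\le T2^{-k}$ cells that $\omega$ does not read, each contributing at most two entries. Of the tape cells that $\omega$ reads, at most $T2^{-k}+K\le2T2^{-k}$ lie in $R_k$, each contributing at most one additional entry. Hence
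\begin{equation}\label{eq:price}
|S(v_k(\omega))\setminus S(\omega)|\le4T2^{-k}.
\end{equation}

The first move thus costs at most $4T/\ell\le8K$, and the last move is free. Call the edges from $v_k$ to $v_{k-1}$ \emph{layer $k$}, and those from $v_0$ to the lattice \emph{layer $0$}. Every edge lies on some assigned path, so \eqref{eq:nested} and \eqref{eq:price} show that a crossing of layer $k\ge1$ costs at most $8T2^{-k}$. Crossing layer $0$ is free. A lattice move costs at most $2\ell$.

\paragraph{Step 7: The mean-square bound.}
Apply Lemma~\ref{lem:info} conditionally on $W$. Let $\delta_k$ be the distance at $u$ for the label $\lambda_k$ and the partition by index modulo $2^k$. Let $\delta'_r$ be the distance for the label $\lambda'_r$ and the trivial partition. The edge of a path in layer $k$ is determined by $v_k$, so this layer is crossed at most $2\delta_k$ times in expectation. Likewise, the $r$-th lattice layer is crossed at most $2\delta'_r$ times. The expected cost given $(W,u)$ is therefore at most
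\[
1+8K+16\sum_{k=1}^LT2^{-k}\delta_k+4\ell\sum_{r=1}^{3K}\delta'_r.
\]
For random variables indexed by the read $j$, write $\|X\|=(T^{-1}\sum_{j\le2T}\E X_j^2)^{1/2}$. Lemma~\ref{lem:info} and the counts in Step 3 give
\begin{equation}\label{eq:delta}
\|\delta_k\|^2\le\frac{2^{k+1}(k+4)K}{T},\qquad\|\delta'_r\|^2\le\frac{10K}{T}.
\end{equation}
By the inequalities of Jensen and Minkowski,
\[
\|\gamma\|\le9\sqrt2\,K+16\sqrt{2KT}\sum_{k\ge1}2^{-k/2}\sqrt{k+4}+12\sqrt{10KT}\le C\sqrt{KT}.
\]
Together with~\eqref{eq:two}, this proves~\eqref{eq:mean}.

\paragraph{Step 8: The tail bound.}
For $m<20K$, \eqref{eq:tail} is trivial once $C$ is large. Otherwise take the least $k$ with $10T2^{-k}\le m$. Then $0\le k\le L$ and $2^k<20T/m$. A walk that never crosses layer $k$ stays in the tree formed by $v_k(+,B_J)$ and the vertices whose paths lead to it. By \eqref{eq:nested} and \eqref{eq:price}, that refresh costs at most $1+4T2^{-k}\le m/2$. A union bound over the two refreshes gives
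\[
\frac1T\sum_t\P(N_t>m)\le\frac1T\sum_{j\le2T}2\,\E\delta_k\le2\sqrt2\,\|\delta_k\|.
\]
Now \eqref{eq:delta} yields~\eqref{eq:tail}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:attr}}

\begin{proof}
Part (i) follows from~\eqref{eq:exact}. For (ii), draw an independent uniform $V\in[0,1]$, condition on it, and put $\chi=\mathbf 1\{F(\theta_{T+1})>V\}$. Let $D_t$ be the value of $\chi$ on the output minus its value on the input. Exactness for each $V$ gives the stated conditional mean.

The second-moment bound is trivial if $K>T$. Otherwise, append $\chi$ to the label in each of $v_0,\dots,v_L$, leaving the boxes and the lattice unchanged. This doubles the number of labels, so the preceding proof holds with different constants. A refresh changes $\chi$ only if its walk crosses layer $0$. As in Step 8, $T^{-1}\sum_t\P(D_t\ne0)\le2\sqrt2\,\|\delta_0\|\le C\sqrt{K/T}$.
\end{proof}

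\section{Proofs for Section~\ref{sec:lower}}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
We fix a learner and average over a family of environments.

\paragraph{Step 1: The construction.}
Put
\[
q=\min\{\lfloor K/2\rfloor,\lfloor T/16\rfloor\},\qquad d=\max\{1,\lfloor q/8\rfloor\},\qquad r=\lfloor T/(4q)\rfloor,
\]
and let $p$ be the largest odd integer at most $T/(2d)$. Then $T/4\le dp\le T/2$ and $T/8\le qr\le T/4$.

There is a code $w:\{\pm1\}^d\to\{0,1\}^q$ whose words are at pairwise distance at least $q/4$. For $d=1$, use the two constant words. Otherwise choose words greedily, since by Hoeffding's inequality a ball of radius $q/4$ occupies at most a fraction $e^{-q/8}\le2^{-d}$ of the cube.

Let $M=T^4$. An outcome is a sign together with a \emph{token} in $\{1,\dots,M^2\}$. Choose independent uniform $M$-element token sets $H_a$, and let $\nu_a$ be uniform on $\{\pm1\}\times H_a$.

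In its first phase the learner pulls arm $1$ for $d$ blocks of $p$ rounds, and records the majority sign $\sigma_j$ of each block $j$. In its second phase it pulls arm $2i-w(\sigma)_i$ exactly $r$ times for each $i\le q$. It pulls arm $1$ thereafter. Both phases end by round $3T/4$.

\paragraph{Step 2: A majority must sometimes change.}
Let round $t$ lie in block $j$, let $\xi$ be its sign, and let $\sigma'$ be the vector of majorities in the new history. Exactness gives $\E[\xi\sigma'_j]=0$, while
\[
\E[\xi\sigma_j]=2^{-(p-1)}\binom{p-1}{(p-1)/2}\ge\frac1{2\sqrt p}.
\]
Since $|\xi(\sigma_j-\sigma'_j)|\le2\cdot\mathbf 1\{\sigma\ne\sigma'\}$, we have $\P(\sigma\ne\sigma')\ge1/(4\sqrt p)$.

\paragraph{Step 3: A change requires fresh queries.}
Let $n_a$ count the pulls in the log, and $n'_a$ those in the first $T-1$ rounds of the new history. If $\sigma\ne\sigma'$, the code gives
\[
\sum_a(n'_a-n_a)_+\ge qr/4-1\ge T/64.
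\]
The new history is distributed as a run, so it repeats a token on the same arm with probability at most $T^2/M$. Given everything the procedure has seen, $H_a$ is uniform among the $M$-element sets containing the tokens seen on arm $a$. A specified unseen token thus belongs to $H_a$ with probability at most $1/M$. By exactness, every token output on arm $a$ lies in $H_a$ almost surely. So the output contains a token not seen on its arm with probability at most $1/M$.

Outside these two events, at least $(n'_a-n_a)_+$ fresh queries were made to each arm $a$. Therefore
\begin{equation}\label{eq:token}
\E N_t\ge\frac T{64}\Bigl(\P(\sigma\ne\sigma')-\frac2{T^2}\Bigr).
\end{equation}

\paragraph{Step 4: Averaging.}
For each of the $dp\ge T/4$ rounds of the first phase, Steps 2 and 3 give $\E N_t\ge cT/\sqrt p\ge c\sqrt{dT}$. Since $d\ge c\min\{K,T\}$, the claim holds on average over the token sets, and hence for some choice of them.
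\end{proof}

\subsection{Proof of Proposition~\ref{prop:comp}}

\begin{proof}
For (i), we modify the proof of Theorem~\ref{thm:upper} in two ways. First, keep only the levels $k_0=0$ and $k_{i+1}=\min\{L,\lfloor3k_i/2\rfloor+1\}$, stopping at $L$. There are $O(1+\log\log T)$ of them, and their sum is $O(\log T)$.

Second, shrink $\Omega$. For each retained level $k$, draw $d_k=(k+5)K+\lceil\log_2T\rceil$ independent uniform vectors in $\mathbb F_2^J$ supported on $J\cap R_k$. Let $\Gamma$ be the matrix with these $D=\sum d_k$ columns. Draw $y_0$ uniformly from $\mathbb F_2^D$ and put $B^*=B_J+\Gamma y_0$. Use $\Omega=\mathbb F_2^D$, let the leaf $(\pm,y)$ carry the bits $B^*+\Gamma y$, and start at $(+,y_0)$. Given $(W,u,\Gamma)$, the vectors $B^*$ and $y_0$ are independent and uniform. By Lemma~\ref{lem:flow}, the same holds for $B^*$ and the endpoint $y'$. So $B^*+\Gamma y'$ is uniform, and exactness is preserved.

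Let $\hat\delta_k$ be the distance between the laws of $v_k$ under uniform $+$ and $-$ leaves of the new graph. By convexity, it is at most the average of the distances obtained by fixing the coordinates of $y$ outside level $k$. Fix those coordinates. The remaining $2^{d_k}$ bit vectors share a uniform restriction to $J\setminus R_k$. Given that restriction, they are uniform and pairwise independent, over the randomness of $(B^*,\Gamma)$. For either sign, a variance bound and Cauchy--Schwarz show that their empirical label law is within expected total variation
\[
\tfrac12\sqrt{2^{(k+5)K}/2^{d_k}}\le\frac1{2\sqrt T}
\]
of the true conditional law. Thus $\E[\hat\delta_k\mid W,u]\le\delta_k+T^{-1/2}$. The same argument with $k=0$ applies to the lattice labels.

A crossing between levels $k_{i+1}$ and $k_i$ costs at most $4T2^{-k_i}$, and $\sum_i2^{-k_i+k_{i+1}/2}\sqrt{k_{i+1}+4}\le C$. Step 7 therefore still gives~\eqref{eq:mean}. The walk has $O(K+\log T)$ expected steps, each using at most $2^{D+1}T$ calls, and $D=O((K+\log\log T)\log T)$.

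For (ii), use the construction of Theorem~\ref{thm:lower}, but let $\sigma$ be a uniformly random function of the sequence of first-phase outcomes, independent of the token sets. Here $d\ge cK$, so the constants can be chosen such that $d\ge2$ and at most $2^{d-2}$ calls are made. Each call reveals the function on at most one sequence, and the log reveals it only on the logged sequence. The probability of outputting a different sequence with the same value is thus at most $(2^{d-2}+1)2^{-d}\le1/2$. For $t$ in the first phase, exactness implies that the output sequence equals the logged one with probability at most $1/M$. Hence $\P(\sigma\ne\sigma')\ge1/4$. Apply~\eqref{eq:token}, average over $t$, and fix the function and the token sets.
\end{proof}

\section{Proof of Theorem~\ref{thm:general}}

\begin{proof}
If $T<8\Lambda$, full recollection suffices. Otherwise put $L=\lfloor\frac13\log_2(T/\Lambda)\rfloor\ge1$. For $k\le L$ we then have $4^k\Lambda\le T2^{-k}$ and $T2^{-k}\ge2$.

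\paragraph{Step 1: A Poisson representation.}
We use the following fact~\cite[Proposition~4.1]{pt}. Let $\{(z_p,h_p)\}$ be a Poisson process of intensity $\rho(dz)\,dh$ with heights $h>0$, and let $g\ge0$ satisfy $\int g\,d\rho=1$. Let $\tau$ be the first time at which $\tau g(z_p)\ge h_p$ for some $p$. This point is almost surely unique, and $(z_p,\tau)$ has law $g\rho\otimes\operatorname{Exp}(1)$. The other points, lowered by $\tau g$, form an independent Poisson process of the original intensity.

Take points $(a_p,h_p)$ with intensity $2\kappa\,\mu(da)\,dh$, independently marked with an outcome $Y_p\sim\nu_{a_p}$ and a fair bit $B_p$. A function on $\mathcal A$, called the \emph{floor}, starts at zero and rises at speed $\varphi_\theta(a)$, where $\theta$ is the current learner state. When the floor hits a point, its bit is read. If $B_p=1$, the point is \emph{accepted} and $(a_p,Y_p)$ is given to the learner. Otherwise it is discarded. By the stated fact, applied to the marked space, the accepted points form a run of the learner. The times between acceptances are independent $\operatorname{Exp}(1)$ variables, independent of that run.

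The procedure can generate this representation conditionally on the log. In each round it inserts a geometric number of discarded points drawn from the current policy. It draws $\operatorname{Exp}(2)$ times between hits, which determine the heights, and adds an independent Poisson process above the final floor. None of this involves $\nu$. The outcomes of all unaccepted points are conditionally independent with laws $\nu_{a_p}$, and are queried only when needed.

\paragraph{Step 2: Truncation and exactness.}
Stop every run at its $T$-th acceptance or at time $2T$, whichever comes first. Such a run involves only the finite set $I$ of points of height at most $2T$. Let $W$ consist of their locations, heights and outcomes. Given $W$, the stopped run is almost surely a decision tree on $B_I$.

If the $t$-th acceptance occurs after time $2T$, recollect from round $t$ in full. Otherwise let $u$ be its node, and let $J$ be the set of points of $I$ not hit at or before $u$. Define configurations $(\pm,b)$ as in the proof of Theorem~\ref{thm:upper}. In a $-$ configuration, the point read at $u$ is discarded. Below we produce $b'$ that is uniform given $(W,u)$. We output the run of $(-,b')$, completed by fresh rounds if it reaches the time limit.

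The triple $(W,u,b')$ has the same law as $(W,u,B_J)$. Given everything through the deleted hit, the points above the floor form a fresh Poisson process, and the learner resumes from $\theta_t$. The accepted sequence is independent of the waiting times, so completing it at the time limit does not change its law. This proves~\eqref{eq:exact}.

Fresh completion or full recollection occurs only if a sum of $T+1$ independent $\operatorname{Exp}(1)$ variables exceeds $2T$. By Chebyshev's inequality this has probability $O(1/T)$, so it adds $O(1)$ expected queries.

\paragraph{Step 3: Labels.}
For $1\le k\le L$, put $w_k=2T2^{-k}$ and $n_k=\lceil2\cdot4^k\log(25\kappa T)\rceil$. Let $\mathcal G_k$ be the ordered finite set of all averages of $n_k$ functions from $2T(\Phi\cup\{0\})$. Then $\log|\mathcal G_k|\le C4^k\Lambda$.

Let $\mathcal E$ be the event that $|I|\le12\kappa T$ and that, for all $1\le k\le L$ and $g\in\mathcal G_k$,
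\begin{equation}\label{eq:band}
\#\{p\in I:|h_p-g(a_p)|\le w_k\}\le C\kappa w_k.
\end{equation}
The size $|I|$ is Poisson with mean $4\kappa T$, and each count in~\eqref{eq:band} is Poisson with mean at most $4\kappa w_k$. A Poisson variable with mean $m$ exceeds $2m+x$ with probability at most $e^{-x}$. Take $x=4\kappa T$ for $|I|$, and $x=\log|\mathcal G_k|+3\log(\kappa T)\le Cw_k$ for the other counts. A union bound gives $\P(\mathcal E^c)\le2(\kappa T)^{-2}$.

The event $\mathcal E$ depends only on locations and heights, which are free. If it fails, query all outcomes in $I$ and take $b'=B_J$. By Cauchy--Schwarz this adds $O(1)$ expected queries. From now on assume $\mathcal E$.

The final floor $G_\omega$ of any configuration is within $2$, in supremum norm, of a convex combination of $2T(\Phi\cup\{0\})$. Sample $n_k$ functions from that combination. By Hoeffding's inequality, their average deviates from it by more than $T2^{-k}$ at a given location with probability at most $2\exp(-n_k4^{-k}/2)\le2/(25\kappa T)$. Since $|I|\le12\kappa T$, some $g\in\mathcal G_k$ satisfies
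\begin{equation}\label{eq:approx}
|G_\omega(a_p)-g(a_p)|\le w_k\qquad\text{for all }p\in I.
\end{equation}
Let $\lambda_k(\omega)$ be the first such $g$, and let $\lambda_0$ be constant.

\paragraph{Step 4: The walk.}
Index $I$ by increasing height, and let $R_k$ be the class of the deleted point modulo $2^k$. Put $v_k(\omega)=(k,b_{J\setminus R_k},\lambda_k(\omega))$, and assign to $\omega$ the path $\omega\to v_L(\omega)\to\cdots\to v_0$. The vertex $v_0$ is common to all paths and serves as the root. The flow walk from $(+,B_J)$ gives the uniform $b'$ required in Step 2.

Let $S(\omega)$ consist of the outcomes of the points of $J$ accepted by $\omega$, and let $S(v_0)$ contain all outcomes in $J$. For $v=(k,\beta,g)$ with $k\ge1$, let $S(v)$ contain the outcomes of all points of $J\cap R_k$, and of those $p\in J\setminus R_k$ with $\beta_p=1$ and $h_p\le g(a_p)+w_k$.

Simulate each configuration that agrees with $\beta$, and abandon it if it is about to accept a point of $J$ whose outcome is outside $S(v)$. At such a point $G_\omega(a_p)\ge h_p>g(a_p)+w_k$, so $\lambda_k(\omega)\ne g$. For all other configurations the whole path is known. Thus $S(v)$ determines the flows at $v$.

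By~\eqref{eq:approx}, $S(\omega)\subseteq S(v_k(\omega))$. For $k\ge1$, a point contributing to the difference either lies in $R_k$ or satisfies $G_\omega(a_p)<h_p\le g(a_p)+w_k$, in which case it is counted in~\eqref{eq:band}. Since $|R_k|\le|I|2^{-k}+1$,
\[
|S(v_k(\omega))\setminus S(\omega)|\le C\kappa T2^{-k}\qquad(0\le k\le L).
\]
Adjacent vertices lie on the path of a common configuration $\omega$, and both of their sets contain $S(\omega)$. So a move between levels $k$ and $k-1$, in either direction, costs at most $C\kappa T2^{-k}$. The first move costs at most $C\kappa T2^{-L}$, and the last is free.

\paragraph{Step 5: Total cost.}
The edge of a path between levels $k$ and $k-1$ is determined by $b_{J\setminus R_k}$ and the label $(\lambda_k,\lambda_{k-1})$, which has at most $\exp(C4^k\Lambda)$ values. Let $\delta_{k,t}$ be the corresponding distance from Lemma~\ref{lem:info} at the $t$-th acceptance, and set it to zero when no walk is run. The acceptances are among the nodes reached by the decision tree, so $\sum_t\E\delta_{k,t}^2\le C8^k\Lambda$. By Lemma~\ref{lem:flow} and Cauchy--Schwarz,
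\[
\frac1T\sum_t\E N_t\le C+C\kappa T2^{-L}+C\kappa\sum_{k=1}^LT2^{-k}\sqrt{\frac{8^k\Lambda}{T}}
\le C\kappa\bigl(T2^{-L}+2^{L/2}\sqrt{T\Lambda}\bigr).
\]
By the choice of $L$, both terms in the last parentheses are $O(\Lambda^{1/3}T^{2/3})$.
\end{proof}

\end{document}
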